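# On the Use of Word Co-occurrences Alone for Unsupervised Text Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sandler's algorithm builds a classifier from the word co-occurrence matrix and then labels each document separately, with no clustering step. It has a guarantee for two topics, and the case of more topics was left open. We ask how accurate *any* classifier of this kind can be. For $k$ equally frequent, linearly independent topics, the best worst-case accuracy is 1 exactly when $k\le3$, and for large $k$ it is
$$1-\frac1e+(1+o(1))\frac{\ln^2k}{ek}.$$
Sandler's largest-coefficient rule attains this value, including the last term, when applied to a randomly rotated "mixture model". Deterministic classifiers guarantee only $O(\ln^2k/k)$. We also determine, up to logarithmic factors, how much a lower bound on the independence coefficient helps. The main tool is a second-order Poisson law for the vertices of a random simplex in an arbitrary subset of the sphere.

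## 1. INTRODUCTION

Suppose that all we keep from a large text collection is how often each pair of words occurs together. What fraction of the documents can we then sort correctly by topic?

The question comes from the work of Sandler [15], which builds on Kleinberg and Sandler [12]. Its basic algorithm uses the co-occurrence matrix to construct an alternative "mixture model", and assigns each document to its largest coefficient in that model. The alternative model need not be the true one. For two topics the labels are correct nevertheless, and [15] asks whether the same can be proved for more.

It is known that co-occurrences of pairs do not determine the topics, while those of triples do [2, 5]. Pairs suffice under further assumptions, such as anchor words [3] or sufficiently scattered topics [10]. These results concern recovery of the topics. They do not limit classification, which for two topics succeeds even when recovery is impossible. We know of no earlier result on the best accuracy that pairs allow.

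We answer this question without such assumptions, for equally frequent topics.

* Three topics can be classified perfectly, and four or more cannot (Theorem 3.8).
* With many topics, a fraction $1/e-o(1)$ of the collection is lost in the worst case. We also find the next term exactly (Theorem 3.6).
* If the independence coefficient is at least $\gamma\le 1/2$ and $k\ge\gamma^{-2}$, the gain over $1-1/e$ is $\gamma^2$ up to logarithmic factors. For $\gamma>3/5$ nothing is lost (Theorem 3.7).
* Deterministic classifiers do only polylogarithmically better than giving every document the same label (Theorem 3.9).

**Algorithm overview.** The co-occurrence matrix determines coordinates in which the topics are the vertices of a regular simplex. In the worst case it says nothing about how this simplex is rotated. A classifier is therefore a coloring of a sphere with $k$ colors, and its accuracy is the fraction of colors that appear on the simplex. Our algorithm draws a second simplex at random and colors each point by its nearest vertex. To show that no coloring is better, we compute the probability that a random simplex misses an arbitrary set of measure about $1/k$.

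Section 2 defines the model. Section 3 contains the algorithm and the bounds. Section 4 gives an explicit input on which the basic algorithm of [15] fails for every $k\ge3$, and Section 5 lists open problems.

*Remark 1.* Related geometry has appeared before. The impossibility of selecting exactly one vector from every orthonormal basis is due to Gleason [8] and Kochen and Specker [13]. Goldstein et al. [9] prove a law of large numbers for the vectors of a random basis that fall in a given set. Our Lemma 3.1 adapts the sampling theorem of Klartag and Regev [11], and their hypercontractive proof, to sections slightly off the equator. Zakharov [18] used such estimates to find many orthogonal vectors in a dense set, an idea we use in Theorem 3.9. Sampling estimates leave an error as large as the term we want, and Lemma 3.3 is what identifies that term. Rounding to a random simplex is known as a hashing method [16].

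## 2. GENERATIVE TEXT MODEL

There are $k\ge2$ topics, given by probability distributions $W_1,\dots,W_k$ on a dictionary of $n$ words. They form the columns of a matrix $W$, whose *independence coefficient* is
$$\Gamma(W)=\min_{y\ne0}\|Wy\|_1/\|y\|_1 .$$
We assume $\Gamma(W)>0$. As in [15, Section 3.4], every document is a sample of independent words from one topic, and the topics are equally frequent. The *co-occurrence matrix* is the joint distribution of the words at two different positions of a document:
$$\mathcal R=\frac1k\sum_cW_cW_c^{T}.$$
Following the analysis in [15], we take $\mathcal R$ to be known exactly.

**DEFINITION 1 (CO-OCCURRENCE CLASSIFIER).** *A classifier is a Borel map $f(\mathcal R,x,\omega)$ whose value is a probability vector on $k$ labels. Here $x$ is the term distribution of a document, and $\omega$ is a random seed shared by all documents. Its accuracy on $W$ is*
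$$\mathbf E_\omega\max_\pi\frac1k\sum_cf_{\pi(c)}(\mathcal R,W_c,\omega),$$
*where $\pi$ ranges over permutations. The classifier is deterministic if it ignores $\omega$ and always outputs a single label.*

Any rule that labels a finite document from its words, $\mathcal R$ and $\omega$ defines a classifier: take $f$ to be the distribution of the label. Upper bounds for general classifiers therefore hold at every document length.

Let $\alpha(k)$ be the supremum over classifiers of the infimum of the accuracy over all $n$ and $W$. Define $\alpha(k,\gamma)$ in the same way, with the restriction $\Gamma(W)\ge\gamma$. We always have
$$\text{accuracy}\le\frac1k\,\mathbf E_\omega\sum_j\max_cf_j(\mathcal R,W_c,\omega).\tag{1}$$
If $f$ outputs single labels, both sides equal the expected fraction of labels used.

Throughout, $d=k-1$, $|\cdot|$ is the Euclidean norm, and $\sigma$ is the uniform probability measure on the unit sphere $S\subset\mathbb R^d$. All sets are Borel. A *simplex* is a tuple $v_1,\dots,v_k\in S$ with pairwise inner products $-1/d$. A *random simplex* is the image of a fixed one under a uniformly random orthogonal map.

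A tuple in $\mathbb R^d$ is a simplex exactly when the square matrix with columns $(1/\sqrt k,\sqrt{d/k}\,v_c)$ is orthogonal. Reading this by rows gives the equivalent conditions
$$\sum_cv_c=0,\qquad\sum_cv_cv_c^T=\frac kdI.\tag{2}$$
Orthogonality also gives, for every $y\in\mathbb R^k$,
$$|y|^2\le\Big(\sum_cy_c\Big)^2+\Big|\sum_cy_cv_c\Big|^2.\tag{3}$$

The following is the usual whitening step.

**LEMMA 2.1.** *Let $\bar w=\mathcal R\mathbf 1$, and let $B$ be an $n\times d$ matrix with $BB^T=d(\mathcal R-\bar w\bar w^T)$. Then $W_c=\bar w+Bv_c$ for some simplex $v$. If $u$ is any simplex and $U_j=\bar w+Bu_j$, then $W=UQ$, where the matrix $Q_{jc}=\frac1k+\frac dk\langle u_j,v_c\rangle$ is orthogonal.*

PROOF. The topics have mean $\bar w$ and covariance $BB^T/d$, of rank $d$. So $B$ is injective, and $W_c-\bar w=Bv_c$ for vectors satisfying (2). Applying (2) to $u$ gives $W=UQ$. The matrix $Q$ is the transpose of the orthogonal matrix of $u$ times that of $v$. □

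The rotation of $v$ can be completely hidden. Take $n=k$, identify $\mathbb R^d$ with $\mathbf 1^\perp\subset\mathbb R^k$, and put
$$W_c=(\mathbf 1+v_c)/k.\tag{4}$$
For every simplex $v$ these are probability distributions. By (2), $\mathcal R$ does not depend on $v$. By (3), $\|Wy\|_1\ge|Wy|\ge|y|/k$, so $\Gamma(W)\ge k^{-3/2}$. On this family, a classifier with a fixed seed is a tuple of functions $f_j:S\to[0,1]$ with $\sum_jf_j=1$.

## 3. ALGORITHM AND ANALYSIS

We first give the algorithm, then study random simplices, and then derive the bounds on accuracy. We write
$$\varepsilon=\frac{\ln^2k}{k}.$$
In Sections 3.2 and 3.3, $k$ is large and all asymptotic estimates are uniform over the sets involved.

### 3.1 Choosing a "mixture model" at random

A real matrix $U$ with $\Gamma(U)>0$ has a left inverse $U^*$ whose entries are at most $1/\Gamma(U)$ in absolute value, and linear programming finds one [12; 15, Theorem 3.2].

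**ALGORITHM 1 (RANDOM MODEL).**
*Input:* The matrix $\mathcal R$ and the number of topics $k$.
*Output:* A label for each document.
*Description:*

1. Compute $\bar w$ and $B$ as in Lemma 2.1.
2. Draw a random simplex $u$ and set $U_j=\bar w+Bu_j$. Negative entries are allowed.
3. Compute $U^*$ by linear programming.
4. Give a document with word frequencies $\tilde x$ the label $j$ that maximizes $(U^*\tilde x)_j$.

By Lemma 2.1, the distribution $W_c$ receives the label of the vertex $u_j$ nearest to $v_c$. We analyze the algorithm on these exact distributions.

*Remark 2.* Documents of length $s=\mathrm{poly}(k,1/\Gamma(W),1/\delta)$ give the same accuracy to within $\delta$, whatever the dictionary size. Since $Q$ is orthogonal, $\Gamma(U)\ge\Gamma(W)/\sqrt k$. By Chebyshev's inequality, some coefficient is off by $\eta$ or more with probability at most $k^2/(\Gamma(W)^2s\eta^2)$. Over the choice of $u$, some two exact coefficients of a given topic lie within $2\eta$ of each other with probability $O(k^{5/2}\eta)$. Take $\eta$ to be a small multiple of $\delta k^{-5/2}$.

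### 3.2 Analyzing a random simplex

We use two standard facts about spherical harmonics, for $d\ge3$. Norms of functions are taken with respect to $\sigma$.

First, a harmonic $Y$ of degree $\ell$ satisfies [4]
$$\|Y\|_q\le(q-1)^{\ell/2}\|Y\|_2\qquad(q\ge2).\tag{5}$$
Let $A\subset S$ have measure $\mu>0$. Let $h$ be its indicator and $h_\ell$ the component of $h$ of degree $\ell$. Hölder's inequality applied to $\|h_\ell\|_2^2=\langle h,h_\ell\rangle$ gives
$$\|h_\ell\|_2\le\mu^{1-1/q}q^{\ell/2}\qquad(q\ge2).\tag{6}$$

Second, averaging over $\{y:\langle x,y\rangle=t\}$ multiplies harmonics of degree $\ell$ by
$$P_\ell(t)=\mathbf E\big(t+i\sqrt{1-t^2}\,\xi\big)^\ell,$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$ [14]. The number in parentheses has modulus at most 1, and $\mathbf E|\xi|^D\le(D/(d-1))^{D/2}$ for $D\ge2$. Hence
$$|P_\ell(t)|\le\big(|t|+\sqrt{D/(d-1)}\big)^D\qquad(\ell\ge D\ge2).\tag{7}$$
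Let $T$ be the averaging operator for $t=-1/d$. Its eigenvalues $\tau_\ell=P_\ell(-1/d)$ satisfy
$$\tau_1=\tau_2=-1/d,\qquad|\tau_\ell|\le(4D/d)^{D/2}\quad(\ell\ge D\ge2).\tag{8}$$

**LEMMA 3.1 (after [11]).** *There are constants $c_1>0$ and $C_1\ge1$ with the following property. If $p\ge2$, $p^2\le c_1d$ and $\mu\ge e^{-p}$, then $|Th-\mu|\le C_1\mu p^2/d$ outside a set of measure at most $e^{-2p}$.*

PROOF. Put $D=\lceil3p\rceil$. For $1\le\ell\le D$, use (6) with $q=2D/\ell$ and then (5) to get
$$\|h_\ell\|_D\le\mu(2eD^2/\ell)^{\ell/2}.$$
By (8), $\|\tau_1h_1\|_D\le3\mu D/d$, and $\|\tau_\ell h_\ell\|_D\le\mu(8eD^2/d)^{\ell/2}$ for $2\le\ell\le D$. For small $c_1$ these norms sum to $O(\mu D^2/d)$. By Markov's inequality, $|\sum_{\ell=1}^D\tau_\ell h_\ell|$ exceeds $e$ times this sum on a set of measure at most $e^{-D}$.

The remaining part $\sum_{\ell>D}\tau_\ell h_\ell$ has $L_2$ norm at most $(4D/d)^{D/2}\le(4D/d)e^{-D}$. Its absolute value therefore exceeds $4\mu D/d$ on a set of measure at most $e^{-2D}/\mu^2\le e^{-D}$. Finally, $2e^{-D}\le e^{-2p}$. □

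Reveal the vertices of a random simplex one at a time. Given $v_1,\dots,v_j$, the others form a scaled random simplex in a sphere $S_j$, which spans an affine space of dimension $d-j$. Let $\mu_j$ be the relative measure of $A$ in $S_j$. Then $\mu_{j+1}$ is the value at $v_{j+1}$ of the operator $T$ of $S_j$, applied to the indicator of $A\cap S_j$. So Lemma 3.1 controls each step.

Write $a_r=\Pr[v_1,\dots,v_r\in A]$.

**LEMMA 3.2.** *If $\mu\ge k^{-2}$ and $1\le r\le\lceil\ln k\rceil$, then $a_r=\mu^r(1+O(r^4\varepsilon))$.*

PROOF. Put $p=3r\ln k$ and $\eta=2C_1p^2/k=O(r^2\varepsilon)$. Note that $r^2\eta=o(1)$. Call step $j\le r$ *bad* if $\mu_{j-1}\ge e^{-p}$ and $|\mu_j-\mu_{j-1}|>\eta\mu_{j-1}$. Given the past, a step is bad with probability at most $e^{-2p}\le\mu^rk^{-4}$.

Let $E_j$ be the event that $v_1,\dots,v_j\in A$ and none of the first $j$ steps is bad. By induction, on $E_j$ we have
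$$e^{-p}\le\mu(1-\eta)^j\le\mu_j\le\mu(1+\eta)^j.$$
Thus $\Pr[E_{j+1}\mid E_j]=\mu(1+O(r\eta))$ for $j<r$, and $\Pr[E_r]=\mu^r(1+O(r^2\eta))$. The lemma follows because $0\le a_r-\Pr[E_r]\le re^{-2p}$. □

The error in Lemma 3.2 is governed by a single parameter of the set,
$$\theta(A)=\|h_2\|_2^2/\mu^2 .$$

**LEMMA 3.3.** *For fixed $r\ge2$ and $1/3\le k\mu\le2$,*
$$a_r=\mu^r\Big(1-\binom r2\frac{\theta(A)}k+o(\varepsilon)\Big).$$

PROOF. Constants in this proof may depend on $r$. Put $g=h-\mu$ and $M_j=\mathbf E\prod_{i\le j}g(v_i)$. Then
$$a_r=\sum_{j=0}^r\binom rj\mu^{r-j}M_j,\qquad M_0=1,\quad M_1=0.$$
Taking $q=\ln(1/\mu)$ in (6) gives
$$\|h_\ell\|_2\le e\mu\,(\ln3k)^{\ell/2}.\tag{9}$$

Consider $M_2=\sum_{\ell\ge1}\tau_\ell\|h_\ell\|_2^2$. By (8) and (9), degree 1 contributes $O(\mu^2\ln k/k)$, and degrees 3 to 7 contribute $O(\mu^2k^{-3/2}\ln^7k)$. Degrees 8 and above contribute $O(\mu k^{-4})$. Hence
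$$M_2=-\mu^2\theta(A)/k+o(\mu^2\varepsilon).$$
It remains to prove that $M_j=o(\mu^j\varepsilon)$ for $3\le j\le r$.

*Step 1: removing high degrees.* Put $D=4j+8$ and write $g=g'+g''$, where $g'=h_1+\dots+h_D$. Given $v_2,\dots,v_j$, let $x,x'$ be independent copies of $v_1$. They are uniform on a sphere with center $z=-(v_2+\dots+v_j)/(k-j+1)$. Therefore
$$\langle x,x'\rangle=|z|^2+(1-|z|^2)\xi',$$
where $|z|=O(1/k)$ and $\xi'$ is a coordinate of a uniform unit vector in $\mathbb R^{d-j+1}$. The unconditional law of $(x,x')$ is invariant under orthogonal maps. So by (7),
$$\mathbf E\big(\mathbf E[g''(v_1)\mid v_2,\dots,v_j]\big)^2=\mathbf E\,g''(x)g''(x')=\sum_{\ell>D}\|h_\ell\|_2^2\,\mathbf EP_\ell(\langle x,x'\rangle)=O(k^{-D/2}).$$

Replace $g$ by $g'$ in $M_j$, one factor at a time. At each replacement the product of the other factors has $L_2$ norm $O(1)$, by Hölder's inequality and (5). By symmetry of the vertices and Cauchy–Schwarz, the total change is $O(k^{-D/4})=O(\mu^jk^{-2})$.

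*Step 2: low degrees.* Let $Y_1,\dots,Y_j$ be harmonics of norm 1, with degrees between 1 and $D$. We claim that
$$\mathbf E\prod_{i\le j}Y_i(v_i)=O(k^{-3/2}).\tag{10}$$
For unit vectors $x_1,\dots,x_j$, let $F=\mathbf E\prod_iY_i(\rho x_i)$, where $\rho$ is a uniformly random orthogonal map. An orthogonally invariant polynomial in several vectors is a polynomial in their inner products [17]. So $F$ is a polynomial of bounded degree in the variables $z_{ab}=\langle x_a,x_b\rangle$, $a<b$.

By Hölder's inequality and (5), $|F|=O(1)$. Every point of the cube $|z_{ab}|\le1/j$ comes from some unit vectors. Norms on polynomials of bounded degree in boundedly many variables are equivalent, so all coefficients of $F$ are $O(1)$.

Fix an index $a$, and average $F$ over a uniform $x_a$ with the other vectors fixed. The result is 0, since $Y_a$ has mean 0. Group the monomials by their degree in the variables involving $a$. Those of degree 1 average to 0, those of degree 2 to $O(1/k)$, and those of higher degree to $O(k^{-3/2})$. The part of degree 0 is therefore $O(1/k)$ on the cube. It follows that *every monomial that omits some index has coefficient $O(1/k)$*. Because $j\ge3$, this includes every $z_{ab}$ and every $z_{ab}^2$.

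Now take $x_2,\dots,x_j$ orthonormal and average over $x_1$ again. The products $z_{1b}z_{1c}$ with $b\ne c$ have mean 0, so
$$0=F(0)+\frac1d\sum_{b>1}(\text{coefficient of }z_{1b}^2)+O(k^{-3/2}).$$
Thus $F(0)=O(k^{-3/2})$. Moving to the point where all $z_{ab}=-1/d$ changes $F$ by $O(k^{-2})$, since the linear coefficients are $O(1/k)$. This proves (10).

Expanding the product of the $g'(v_i)$ and using (9), (10) and Step 1, we obtain
$$M_j=O\big(\mu^jk^{-3/2}(\ln k)^{jD/2}\big)=o(\mu^j\varepsilon).\qquad\square$$

**THEOREM 3.4 (POISSON LAW).** *Let $\lambda=k\sigma(A)\le2$, and let $m(A)$ be the probability that no vertex of a random simplex lies in $A$. Then:*

*(a) $m(A)\ge e^{-\lambda}-O(\lambda\varepsilon)$.*

*(b) If $\lambda\ge1/3$, then $m(A)=e^{-\lambda}\big(1-\lambda^2\theta(A)/(2k)\big)+o(\varepsilon)$.*

PROOF. If $\lambda<1/k$, part (a) follows from $m(A)\ge1-\lambda\ge e^{-\lambda}-\lambda^2$.

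Otherwise, truncate inclusion–exclusion at $r_0=\lceil\ln k\rceil$, both for the simplex and for $k$ independent points. By the Bonferroni inequalities and Lemma 3.2, the truncation errors are $O(\lambda^{r_0}/r_0!)=O(\lambda/k)$. Since $(1-\mu)^k=e^{-\lambda}+O(\lambda/k)$,
$$m(A)=e^{-\lambda}+\sum_{2\le r<r_0}(-1)^r\binom kr(a_r-\mu^r)+O(\lambda/k).$$
By Lemma 3.2 the $r$-th term is $O(\varepsilon r^4\lambda^r/r!)$, which proves (a).

After division by $\varepsilon$, these bounds are dominated by a fixed summable sequence. Also $\theta(A)/k=O(\varepsilon)$ by (9). We may therefore apply Lemma 3.3 term by term. Part (b) follows from $\sum_r\binom r2(-\lambda)^r/r!=\lambda^2e^{-\lambda}/2$. □

The cells used by Algorithm 1 have asymptotically the largest possible $\theta$.

**LEMMA 3.5.** *If $1/3\le k\mu\le2$, then $\theta(A)\le(2+o(1))\ln^2k$. If $A$ is the set of points whose nearest vertex in a simplex $u$ is $u_1$, then $\theta(A)=(2+o(1))\ln^2k$.*

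PROOF. In suitable coordinates, $h_2$ is a nonnegative multiple of $Y(x)=d\sum_i\beta_ix_i^2$, where $\sum\beta_i=0$ and $\sum\beta_i^2=1$. We have $\|Y\|_2^2=2d/(d+2)$ and
$$\sqrt{\theta(A)}=\mathbf E[Y\mid A]/\|Y\|_2 .$$
Let $Z$ be a standard Gaussian vector in $\mathbb R^d$ and $x=Z/|Z|$. Then $Y(x)=\mathbf E[\sum\beta_iZ_i^2\mid x]$. For $0<t<1/2$, two uses of Jensen's inequality give
$$\mu e^{t\mathbf E[Y\mid A]}\le\mathbf Ee^{tY}\le\prod_ie^{-t\beta_i}(1-2t\beta_i)^{-1/2}\le e^{t^2/(1-2t)}.$$
Letting $t$ tend slowly to $1/2$ gives $\mathbf E[Y\mid A]\le(2+o(1))\ln k$. This proves the upper bound.

For the cell of $u_1$, use the harmonic $Y'=d\langle x,u_1\rangle^2-1$, which has $\|Y'\|_2^2\le2$. By symmetry of the cells,
$$\mathbf E[Y'\mid A]+1=\mathbf E\big(\max_j\langle Z,u_j\rangle\big)^2\ge\big(\mathbf E\max_j\langle Z,u_j\rangle\big)^2 .$$
The variables $\langle Z,u_j\rangle$ have the joint law of $\sqrt{k/d}\,(\zeta_j-\bar\zeta)$, where the $\zeta_j$ are independent standard Gaussians with average $\bar\zeta$. So the right side is $(2+o(1))\ln k$. Hence $\theta(A)\ge\mathbf E[Y'\mid A]^2/2\ge(2-o(1))\ln^2k$. □

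### 3.3 Combining the estimates

**THEOREM 3.6 (OPTIMAL ACCURACY).** *As $k\to\infty$,*
$$\alpha(k)=1-\frac1e+(1+o(1))\frac{\ln^2k}{ek}.$$
*The accuracy of Algorithm 1 is the same on every $W$ and has this expansion.*

PROOF. The accuracy of Algorithm 1 is the expected fraction of its cells that contain some $v_c$. By rotation invariance this is $1-m(A)$, where $A$ is one cell. Here $\lambda=1$, so Theorem 3.4(b) and Lemma 3.5 give the stated value.

For the upper bound, we claim that every set $A$, with $\lambda=k\sigma(A)$, satisfies
$$1-m(A)\le L(\lambda)+o(\varepsilon),\qquad L(\lambda)=1-\frac2e+\frac{1+\varepsilon}e\lambda.\tag{11}$$
If $\lambda\le1/3$, then $1-m(A)\le\lambda\le L(\lambda)$. If $\lambda\ge2$, then $L(\lambda)\ge1$. In between, Theorem 3.4(b) and Lemma 3.5 give $1-m(A)\le\varphi(\lambda)+o(\varepsilon)$, where
$$\varphi(\lambda)=1-e^{-\lambda}+\varepsilon\lambda^2e^{-\lambda}.$$
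For $\varepsilon<1/2$ this function is concave on $[0,2]$, and $L$ is its tangent at 1. This proves (11).

Run any classifier on the family (4) with a random simplex, and fix the seed. By (1) and (11), its average accuracy is at most
$$\frac1k\sum_j\int_0^1\big(1-m(\{f_j>t\})\big)\,dt\le1-\frac2e+\frac{1+\varepsilon}e\sum_j\int f_j\,d\sigma+o(\varepsilon).$$
The last sum equals 1. Averaging over the seed shows that some member of the family has accuracy at most $1-1/e+\varepsilon/e+o(\varepsilon)$. □

*Remark 3.* The limit $1-1/e$ is the same for unknown topic frequencies $p_1\ge\dots\ge p_k>0$, with accuracy weighted by frequency. Now $\mathcal R=\sum p_cW_cW_c^T$, and the vectors $\mathcal R^{-1/2}W_c$ are orthogonal, the inverse being taken on the range. Label them by the largest of $k$ independent Gaussian functionals, as in [7]. The labels are independent and uniform. Matching each label to its most frequent topic gives accuracy $\sum_cp_c(1-1/k)^{c-1}\ge1-(1-1/k)^k$, by Chebyshev's sum inequality.

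### 3.4 Dependence on the independence coefficient

In the family (4), the independence coefficient tends to zero with $k$. Almost all of the loss remains when it is a small constant.

**THEOREM 3.7.** *There is a constant $C$ such that, for $0<\gamma\le1/2$ and $k\ge\gamma^{-2}$,*
$$\frac{\gamma^2}{3e}\le\alpha(k,\gamma)-\Big(1-\frac1e\Big)\le C\gamma^2\ln^3\frac1\gamma .$$
*For $\gamma>3/5$ and every $k$, $\alpha(k,\gamma)=1$.*

PROOF. *Classifiers.* Given $\mathcal R$, choose a topic matrix $V$ with this co-occurrence matrix and $\Gamma(V)\ge\gamma$. The candidates form a nonempty compact semialgebraic set, so the lexicographically first one is a Borel choice. Since $VV^T=WW^T$, we have $W=VQ$ with $Q$ orthogonal. Each column $q=V^*W_c$ satisfies
$$\sum_jq_j=1,\qquad|q|=1,\qquad\|q\|_1\le1/\gamma .$$

Suppose $\gamma>3/5$. The negative entries of $q$ then have total absolute value $\nu<1/3$. The largest entry $a$ satisfies $1\le a(1+\nu)+\nu^2$, so $a\ge1-\nu>2\nu$. If two columns $q,q'$ had their largest entries in the same position, then
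$$\langle q,q'\rangle\ge aa'-\nu a'-\nu'a>0,$$
which is impossible. So the largest-coefficient rule in $V$ is perfect.

For general $\gamma$, let the seed $\omega$ be a standard Gaussian vector in $\mathbb R^k$, and let $\Phi$ be the normal distribution function. Cut $[0,1]$ into intervals of lengths $q_j^2$, and output the index of the interval containing $\Phi(\langle\omega,q\rangle)$. The columns of $Q$ are orthonormal, so the topics receive independent labels.

Put $t_j=\sum_cQ_{jc}^4\le1$. Label $j$ is unused with probability
$$\prod_c(1-Q_{jc}^2)\le e^{-1-t_j/2}\le e^{-1}(1-t_j/3).$$
Hölder's inequality gives $\sum_jq_j^4\ge|q|^6/\|q\|_1^2\ge\gamma^2$ for each column. Hence $\sum_jt_j\ge k\gamma^2$, and the lower bound follows.

*Hard instances.* We may assume that $\gamma$ is small. We first build a block of $b$ topics, for large $b$. Its dictionary is a multiset $G\subset\{-1,1\}^{b-1}$ of size $O(b^2)$, closed under negation, whose coordinates are uniform and 4-wise independent [1]. For a simplex $v$ with $b$ vertices, set
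$$W_c(w)=\frac{1+\langle w,v_c\rangle/t}{|G|}\quad(w\in G),\qquad t=4\sqrt{\ln b}.$$
These columns sum to 1, and by (2) their co-occurrence matrix does not depend on $v$.

For a random simplex, the standard bound on spherical caps shows that each entry is negative with probability at most $e^{-t^2/2}=b^{-8}$. We condition on all entries being nonnegative, an event of probability at least $1-1/b$.

For $y\in\mathbb R^b$, write $a=\sum y_c$ and $z=\sum y_cv_c$. For uniform $w\in G$, the variable $\langle w,z\rangle$ is symmetric, with variance $|z|^2$ and fourth moment at most $3|z|^4$. Therefore
$$\|Wy\|_1=\mathbf E_w\big|a+\langle w,z\rangle/t\big|\ge\max\big(|a|,\ |z|/(\sqrt3\,t)\big).$$
By (3), $|y|\le2t\|Wy\|_1$. So the block has $\Gamma\ge1/(8\sqrt{b\ln b})$.

Put $b_0=\lfloor\gamma^{-2}/(256\ln(1/\gamma))\rfloor$. Split the $k$ topics into blocks of sizes $b_i\in[b_0,2b_0)$, with disjoint dictionaries and independent simplices. Then $\mathcal R$ is fixed and $\Gamma(W)\ge\gamma$. Let
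$$\eta=\frac{\ln^2b_0}{b_0}=O\big(\gamma^2\ln^3(1/\gamma)\big).$$

Take a set $A_i$ in the sphere of each block. Put $\lambda_i=b_i\sigma(A_i)$ and $\lambda=\sum\lambda_i$, and suppose $\lambda\le2$. The conditioning raises the probability of hitting $A_i$ by at most $2\lambda_i/b_i$. By Theorem 3.4(a), block $i$ misses $A_i$ with probability at least $e^{-\lambda_i}(1-O(\lambda_i\eta))$. So the probability that some block hits its set is at most
$$1-e^{-\lambda}+O(\eta)\le1-2/e+\lambda/e+O(\eta).$$
The right side is also an upper bound when $\lambda>2$.

Apply this to the level sets of each $f_j$, as in the proof of Theorem 3.6. Summed over labels and integrated over levels, $\lambda$ gives $\sum_ib_i=k$. The average accuracy is thus at most $1-1/e+O(\eta)$. □

Unlike Algorithm 1, the classifiers in this proof are not claimed to be efficient, because they must find $V$.

### 3.5 Few topics

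The harmonic argument at the end of the next proof follows [6, 8].

**THEOREM 3.8.** *We have $\alpha(2)=\alpha(3)=1$. For every $k\ge4$, $\alpha(k)\le\alpha(k,k^{-3/2})<1$.*

PROOF. For $k=2$ the sphere has two points, and Algorithm 1 gives them different labels. For $k=3$ its cells are three arcs of $120^\circ$. Almost surely each contains one vertex of the equilateral triangle $v$.

Let $k\ge4$, and suppose that the average accuracy on the family (4) can approach 1. By (1), there is a sequence of tuples $(f_j)$ with $\mathbf E\sum_j\max_cf_j(v_c)\to k$. We have $\sum_{j,c}f_j(v_c)=k$ and
$$\sum_cf_j(v_c)-\max_cf_j(v_c)\ge f_j(v_1)f_j(v_2).$$
Hence $\langle f_j,Tf_j\rangle\to0$ for each $j$.

Since $d\ge3$, we have $|\xi|<1$ almost surely. So $\tau_\ell\to0$, and $T$ is compact. Passing to weak limits gives functions $f_j\ge0$ with $\sum_jf_j=1$ and $\langle f_j,Tf_j\rangle=0$.

Almost surely, each $f_j$ is then positive on at most one vertex of a random simplex, and each vertex has some positive $f_j$. There are $k$ vertices and $k$ labels. So each $f_j$ takes only the values 0 and 1 almost everywhere, and $\sum_cf_j(v_c)=1$ almost surely.

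Conditioning on $v_1$ gives $f_j+d\,Tf_j=1$. Thus $f_j$ has mean $1/k$, and its other components lie in the finitely many degrees with $\tau_\ell=-1/d$. It therefore agrees almost everywhere with a polynomial. A continuous function with values in $\{0,1\}$ on a connected sphere cannot have mean $1/k$. □

### 3.6 Deterministic classification

**THEOREM 3.9.** *The best worst-case accuracy of a deterministic classifier is $O(\ln^2k/k)$ and $\Omega(\ln k/k)$.*

PROOF. We may assume that $k$ is large. On the family (4), a deterministic classifier is a coloring of $S$ with $k$ colors. We build a simplex with few colors in stages.

Suppose the sphere available to the remaining vertices spans dimension $N\ge K\ln^2k$, where $K$ is a large constant. Choose a color of relative measure at least $1/k$ in this sphere, and put $p=2\ln k$. Lemma 3.1 applies as long as this color has relative measure at least $k^{-2}$ and the dimension is at least $N/2$.

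The exceptional set of the lemma has measure at most $k^{-4}$, so we can choose the next vertex in our color and outside that set. This multiplies the relative measure of the color by at least
$$1-2C_1p^2/N\ge\exp(-16C_1\ln^2k/N).$$
We can therefore choose $\lfloor N/(16C_1\ln k)\rfloor$ successive vertices of one color. This completes a stage.

Each stage multiplies the dimension by $1-\Omega(1/\ln k)$. After $O(\ln^2k)$ stages only $O(\ln^2k)$ vertices remain, and we complete the simplex arbitrarily. It uses $O(\ln^2k)$ colors, which proves the upper bound.

For the lower bound, use the coordinates of Lemma 2.1. Let $y_c$ be the projection of $v_c$ on the first $r=\lfloor\log_3k\rfloor$ coordinates. The unit sphere of $\mathbb R^r$ has a 1-net with at most $3^r\le k$ points. Label a vector $y$ by the first net point $u$ with $\langle y,u\rangle\ge|y|/2$.

By (2), the topics with label $u$ satisfy
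$$\sum|y_c|^2\le4\sum\langle y_c,u\rangle^2\le4k/d.$$
The sum of $|y_c|^2$ over all topics is $rk/d$. So at least $r/4$ labels are used. □

## 4. AN EXAMPLE

The basic algorithm of [15] (Algorithm 3 there) fails already for three topics, where Algorithm 1 is perfect. We use the model of Section 2, in which repeated words are counted, and an empty stoplist. Take $k\ge3$ words, with unit vectors $e_w$, and set
$$W_1=\frac12e_1+\frac1{2d}\sum_{w\ge2}e_w,\qquad W_c=\frac34e_1+\frac14e_c\quad(c\ge2).$$
Any two topics are at $L_1$ distance at least $1/2$. If $x=Wy$, then $y_1=3\sum_{w\ge2}x_w-x_1$ and $y_c=4x_c-2y_1/d$ for $c\ge2$. Hence $\Gamma(W)\ge1/13$ for every $k$.

The algorithm must select all $k$ normalized columns of $\mathcal R$. They are
$$H_1=\frac{2W_1+3\sum_{c\ge2}W_c}{3d+2},\qquad H_w=\frac{2W_1+dW_w}{d+2}\quad(w\ge2),$$
and the only pseudoinverse is $H^{-1}$. Substitution shows that, for $c\ge2$,
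$$W_c=\frac{3d+2}{2d}H_1+\frac{d+2}d\Big(H_c-\frac3{2d}\sum_{w\ge2}H_w\Big).$$
The coefficient of $H_1$ is $(3d^2+2d)/(2d^2)$. The coefficient of $H_c$ is $(2d^2+d-6)/(2d^2)$, and the others are negative. So topics $2,\dots,k$ all receive label 1.

The inequalities are strict, so they persist for an observed matrix close to $\mathcal R$ and for long documents. As the collection and the documents grow, the accuracy is at most $2/k+o(1)$. Thus Theorem 3.3 of [15] does not extend to any $k>2$.

## 5. CONCLUSION AND FURTHER DIRECTIONS

With many topics, co-occurrences alone guarantee correct labels for about 63% of a collection. The largest-coefficient rule is optimal to second order, provided the model in which it is applied is chosen at random.

Several gaps remain. Theorems 3.7 and 3.9 are tight only up to logarithmic factors. We do not know the threshold on $\Gamma$ above which classification is perfect for every $k$, only that it is positive and at most $3/5$. We also do not know whether the classifiers of Theorem 3.7 can be replaced by polynomial-time ones.

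Our upper bounds do not cover procedures that take further information from the collection. The iterative algorithm of [15] is one of these, since it retrains on its own labels. It would be interesting to know whether this iteration, started from Algorithm 1, recovers the missing $1/e$.
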